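# The Cost of a Small p-value for Powered Score Tests in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sum of powered score (SPU) tests and their adaptive combination (aSPU) are often calibrated by the parametric bootstrap, which needs about $1/P$ replicates to estimate a p-value $P$. We ask whether this cost is necessary and how it depends on the powers used. We consider logistic regression with a fixed number of nuisance covariates, with an arbitrary design and the fitted means recorded on a finite grid. Factors polynomial in the sample size, the dimension and the number of grid points are ignored. If the largest finite power is $d\ge2$, we prove that the optimal worst-case exponent of $1/P$ equals the exponent of clique detection in $d$-uniform hypergraphs. No complexity hypothesis is used. Known clique algorithms then give the cost $P^{-0.791}$ for the sum-of-squares test, and a recent hyperclique algorithm gives an exponent below one for every fixed set of powers. SPU p-values are obtained to any relative accuracy. The same holds for aSPU, up to an arbitrarily small relative perturbation of the observed statistic. The results are theoretical, and the polynomial factors are large.

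*Key words and phrases:* Adaptive tests, Computational complexity, Parametric bootstrap, Rare events

## 1. Introduction

Tests of a high-dimensional regression parameter are often used at stringent levels, for example when many genes or pathways are examined at once. Small p-values must then be computed with a small relative error. The parametric bootstrap does so under any dependence among the variables, but it needs about $1/P$ replicates to see a single exceedance.

Wu, Xu and Pan (2019) studied the SPU and aSPU tests of Pan et al. (2014) in generalized linear models. They derived an asymptotic null distribution under weak dependence as a faster substitute for the bootstrap. The two calibrations can differ in the tail: for SPU(3) on chromosome 13, their Table 2 reports $7\times10^{-5}$ and $7\times10^{-4}$.

Other work accelerates the resampling itself. Sequential stopping saves time when $P$ is large (Besag and Clifford, 1991), and binning lowers the cost of each replicate (Domingo-Enrich et al., 2025). Closest to our aim, Deng et al. (2022) developed importance sampling for aSPU. To our knowledge, no method has been proved to lower the exponent of $1/P$ for all designs, even for the sum of squares.

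In this paper, we determine this exponent in logistic regression with data recorded on a grid. If the largest finite power is $d\ge2$, the exponent equals a constant $\kappa_d$ that measures the cost of finding cliques in $d$-uniform hypergraphs. Matrix multiplication gives $\kappa_2<0.791$, and a recent theorem of Fischer (2026) gives $\kappa_d<1$ for all $d$.

The main idea is to divide the subjects at random into $K$ groups and to splice $N$ bootstrap samples, group by group, into $N^K$ hybrid samples. The hybrids are strongly dependent. We show that they nevertheless estimate the probability of any rare event once $N^K$ slightly exceeds its reciprocal. Since each term of an SPU($d$) statistic involves at most $d$ groups, the hybrids can be searched without being enumerated.

Section 2 gives the setting and reviews existing algorithms. Section 3 presents the new method, and Section 4 shows that its exponent is optimal. Section 5 discusses limitations. All proofs are in the supplementary material that follows it.

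## 2. Some Existing Methods

We observe binary outcomes $y\in\{0,1\}^n$, an $n\times q$ covariate matrix $\mathbb Z$ and an $n\times p$ matrix $\mathbb X$. We test $H_0:\beta=0$ in the model
$$\operatorname{logit}\Pr(Y_i=1)=Z_i\alpha+X_i\beta .$$
The null fit depends on the outcomes only through $s=\mathbb Z^\intercal Y$. Denote the vector of fitted means by $m(s)$. Our assumptions concern only $q$ and the numerical precision.

**C1.** The number $q$ is fixed. The entries of $\mathbb X$ and $\mathbb Z$, and given weights $\sigma_1,\dots,\sigma_p>0$, are integers of absolute value at most an integer $M\ge2$.

**C2.** The fitted means are recorded as multiples of $1/M$ in $[0,1]$. The function $m$ is supplied as a table, which has at most $(2nM+1)^q$ rows. The observed fit satisfies $0<\pi_i<1$ for all $i$, where $\pi=m(\mathbb Z^\intercal y)$.

Genotypes satisfy C1, as do rounded measurements after rescaling. With an intercept only, C2 involves no rounding if $M$ is a multiple of $n$. We call $S=npM$ the size of the data set. Costs are steps of a random-access machine that can draw uniform random integers.

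For $x\in\{0,1\}^n$, the scores and SPU statistics are, up to constant factors,
$$U_j(x)=M\sum_{i=1}^n\{x_i-m_i(\mathbb Z^\intercal x)\}X_{ij},\qquad L(\gamma,x)=\sum_{j=1}^pU_j(x)^\gamma,\qquad L(\infty,x)=\max_j\frac{U_j(x)^2}{\sigma_j}.$$
From now on, $Y$ is a bootstrap sample with independent $Y_i\sim\mathrm{Bin}(1,\pi_i)$. Thus the null model is refitted in each replicate, while the $\sigma_j$ stay fixed. Let $Q_\gamma(t)=\Pr\{|L(\gamma,Y)|\ge t\}$. The SPU($\gamma$) p-value is $P_\gamma=Q_\gamma(|L(\gamma,y)|)$.

Fix a finite set $\Gamma\subset\{1,2,\dots,\infty\}$. The aSPU statistic and its bootstrap distribution function are
$$T(x)=\min_{\gamma\in\Gamma}Q_\gamma(|L(\gamma,x)|),\qquad \Psi(u)=\Pr\{T(Y)\le u\}.$$
Writing $T=T(y)$, the aSPU p-value is $P_\Gamma=\Psi(T)$. The definition and a union bound give
$$T\le P_\Gamma,\qquad \Psi(u)\le|\Gamma|\,u. \tag{2.1}$$

Ordinary resampling estimates a probability $P$ to relative error $\epsilon$ with about $\epsilon^{-2}P^{-1}$ replicates. Two powers are known to be easier. For $\gamma=1$, the distribution can be computed by convolution, as in Pagano and Tritchler (1983). For $\gamma=\infty$, the tail is a union of simple events, and the method of Karp et al. (1989) applies.

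The other powers turn out to be tied to the following problem. Let $K>d\ge2$. A $d$-uniform hypergraph has $K$ parts of $N$ vertices each. A *clique* is a choice of one vertex from each part such that every $d$ of them form an edge. Call $(K,\tau)$ *attainable* if $\tau\ge d$ and a randomized algorithm decides whether a clique exists in $O(N^\tau)$ steps, with error probability at most $1/4$. Define
$$\kappa_d=\inf\{\tau/K:(K,\tau)\text{ is attainable}\}.$$
Two bounds are known.

(a) Triangles can be found by matrix multiplication (Itai and Rodeh, 1978), so $\kappa_2\le\omega/3$, where $\omega$ is the matrix multiplication exponent. Alman et al. (2025) proved $\omega<2.3714$, whence $\kappa_2<0.791$. The bound $\omega\le9/4$ in a preprint of OpenAI (2026) improves this to $3/4$.

(b) For every $d\ge2$ there is $\eta_d>0$ such that, for every fixed $K>d$, cliques can be counted in $O(N^{(1-\eta_d)K})$ steps. This is Theorem 2.1 of the preprint of Fischer (2026); see also Alman et al. (2026) and Chan et al. (2026). Hence $\kappa_d<1$.

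**Remark 1.** Splitting binary variables into groups to obtain a clique problem is due to Williams (2005); see Lincoln et al. (2018) for hypergraphs. That technique improves on enumerating all $2^n$ outcomes, which is of no help when $1/P$ is far smaller than $2^n$. Our task is to replace $2^n$ by $1/P$. Running times of this form were studied for satisfiability by Cardinal et al. (2017), whose methods use the clause structure.

## 3. New Method

We first treat an arbitrary event, then events defined by polynomials, and finally the tests.

### 3.1 Hybrid Bootstrap Samples

Let $A\subset\{0,1\}^n$ and $a=\Pr(Y\in A)$, and write $[N]=\{1,\dots,N\}$.

**Step 1** Give each subject $i$ an independent uniform label $g_i\in[K]$.

**Step 2** Draw independent bootstrap samples $Y^{(1)},\dots,Y^{(N)}$. For $h\in[N]^K$, define the hybrid $Y^h$ by $Y^h_i=Y_i^{(h_{g_i})}$. Thus group $k$ takes its outcomes from sample $h_k$.

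**Step 3** Let $\hat a$ be the fraction of the $N^K$ hybrids that lie in $A$.

This is a product-form estimator in the sense of Kuntz et al. (2022), with randomly chosen blocks. It is unbiased. The next result describes its behavior for rare events.

**PROPOSITION 1.** *Suppose $1/M\le\pi_i\le1-1/M$ for all $i$, $a>0$ and $0<\delta<1$. If*
$$N\ge\delta^{-2}a^{-1/K}\exp\Big[\big\{\delta^{-1}(2+\log M)\log(1/a)\big\}^{1/2}\Big], \tag{3.1}$$
*then $E|\hat a/a-1|\le5(2^K\delta)^{1/2}$.*

**Remark 2.** The bound depends neither on $n$ nor on the shape of $A$. The exponent $1/K$ is optimal, since $\Pr(\hat a>0)\le N^Ka$. Random labels are necessary, because an event confined to one fixed group requires $N$ of order $1/a$.

A variance calculation alone would miss the result. For $\pi_i=1/2$ and $A=\{Y_1=\dots=Y_r=1\}$,
$$E(\hat a/a)^2\ge N^{-1}(1-1/N)^{K-1}(1+1/K)^r.$$
For $K\ge2$ this diverges as $r\to\infty$ at the smallest $N$ allowed by (3.1).

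### 3.2 Events Defined by Polynomials

The *weight* of an integer polynomial is the sum of its absolute coefficients. Let $W\ge\max(n,M)$. An event has *degree $d$ and size $W$* if it is given as a union of at most $W$ sets $\{x:F(x)=0\}$, each $F$ having degree at most $d$ and weight at most $W$.

For such an event, a clique algorithm decides whether any hybrid lies in it. The first $N$ at which this happens gives a rough estimate of $a$. We refine it by the tree walk of Sinclair and Jerrum (1989). The walk is applied to a defensive mixture (Hesterberg, 1995), so that it never needs a probability much smaller than $a$.

**THEOREM 1.** *Fix $d\ge2$ and $c>\kappa_d$. There are a constant $C$ and a randomized algorithm with the following property. Let the $\pi_i\in(0,1)$ be multiples of $1/M$, and let $A$ have degree $d$ and size $W$. Let $\epsilon,\xi\in(0,1/3)$, and let $\theta_0\in[0,1]$ be a floor such that $b=\max(a,\theta_0)>0$. With probability at least $1-\xi$, the algorithm returns a number within $\epsilon b$ of $a$ in at most*
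$$C\big[W\log\{1/(\epsilon\xi)\}\big]^C\epsilon^{-2}\,b^{-c}$$
*steps. It needs no prior knowledge of $a$.*

**Remark 3.** The same walk samples from the law of $Y$ given $A$, to within total variation $\epsilon$, without the factor $\epsilon^{-2}$. Cardinal et al. (2017) asked whether a solution of a 3-CNF formula with solution density $a$ can be sampled with an exponent of $1/a$ below one. The solutions form an event of degree three. Hence bound (b) gives a positive answer for almost uniform, though not exactly uniform, sampling.

### 3.3 The SPU and aSPU Tests

Call $\hat P$ *$\epsilon$-accurate* if
$$(1-\epsilon)\Psi(T)\le\hat P\le(1+\epsilon)\Psi\{(1+\epsilon)T\}.$$
The perturbation of $T$ allows for near ties between the p-values of different powers. By (2.1), an $\epsilon$-accurate value satisfies
$$1-\epsilon\le\hat P/P_\Gamma\le(1+\epsilon)^2|\Gamma|. \tag{3.2}$$
For a single SPU test, this is ordinary relative accuracy.

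**THEOREM 2.** *Fix $q$, a set $\Gamma$ with largest finite element $d\ge2$, and $c>\kappa_d$. There are a constant $C$ and a randomized algorithm with the following property. For every data set satisfying C1–C2 and all $\epsilon,\xi\in(0,1/3)$, with probability at least $1-\xi$ it returns an $\epsilon$-accurate value in at most*
$$C\big[S\log\{1/(\epsilon\xi)\}\big]^C\epsilon^{-2}\,P_\Gamma^{-c}$$
*steps. If instead $\Gamma\subset\{1,\infty\}$, the same holds with $c=0$.*

Bounds (a) and (b) now give the following.

**COROLLARY 1.** *Under C1–C2, Theorem 2 holds with $c=0.791$ when $\Gamma\subset\{1,2,\infty\}$. It holds with some $c<1$ for every fixed $\Gamma$, including the default choice $\{1,\dots,6,\infty\}$.*

**Remark 4.** Theorem 2 also holds for permutation p-values in the intercept-only model. Take $\pi_i=\bar y$ and intersect each event in the proof with $\{\sum_iY_i=\sum_iy_i\}$. The probability of this last event is known and is at least $1/(n+1)$.

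## 4. Optimality

We now show that clique detection cannot be bypassed. The reduction must meet three requirements specific to testing. The threshold must be attained by an observed outcome vector. The bootstrap law must be fitted to that same vector. Finally, the other powers must not mask SPU($d$) in the minimum.

Call a data set *simple* if the only covariate is an intercept, fitted exactly with $M=n$, all $\sigma_j=1$, and the columns of $\mathbb X$ have entries in $\{-1,0,1\}$ and sum to zero. Let $\Pr_\mu$ refer to independent $\mathrm{Bin}(1,\mu)$ coordinates.

**PROPOSITION 2.** *Fix $\Gamma$ with largest finite element $d\ge2$. Let $G$ be an integer polynomial in $\ell\ge d$ binary variables, with degree at most $d$ and weight at most an integer $W\ge1$. Let $x^0\in\{0,1\}^\ell$. In $(\ell W)^{O(1)}$ steps one can construct a simple data set with $\ell+2d+2$ subjects, $\sum_ix^0_i+d+2$ cases and $O(\ell W)$ columns, with the following property.*

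*Add any number of subjects with zero rows in $\mathbb X$, and suppose the resulting case fraction is $\mu\le1/2$. Then*
$$P_d=\phi(\mu)+\phi(1-\mu),\qquad P_\gamma\ge\mu^{2d+1}\quad(\gamma\in\Gamma\setminus\{d\}),$$
*where*
$$\phi(\mu)=\{\mu(1-\mu)\}^d\big[(1-\mu)\Pr\nolimits_\mu\{G(x)\ge0\}+\mu\Pr\nolimits_\mu(x=x^0)\big].$$

**THEOREM 3.** *Fix $\Gamma$ with largest finite element $d\ge2$, and constants $C,D\ge1$ and $c\ge0$. Consider a randomized algorithm that, with probability at least $3/4$, returns a value in $[P_\Gamma/D,\,DP_\Gamma]$ within $CS^CP_\Gamma^{-c}$ steps.*

*(i) If it does so for all simple data sets, then $c\ge\kappa_d$.*

*(ii) If it does so with $c=0$ for all simple data sets having equally many cases and controls, then $\mathrm{NP}\subset\mathrm{BPP}$.*

By Theorem 2, (3.2) and Theorem 3(i), the infimum of the achievable exponents of $1/P_\Gamma$ under C1–C2 is exactly $\kappa_d$. By part (ii), polynomial time is possible precisely when $\Gamma\subset\{1,\infty\}$, unless $\mathrm{NP}\subset\mathrm{BPP}$. Part (ii) adapts the familiar Max-Cut argument for general quadratic threshold functions; see De et al. (2013).

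## 5. Discussion

The factor $1/P$ in the cost of the bootstrap is not intrinsic to powered score tests. The true exponent is determined by the largest finite power. Smaller powers, the supremum statistic and refitting a fixed number of nuisance parameters do not change it. Any improvement of the exponent for these p-values is an improvement for clique detection, and conversely.

The results have three limitations. First, the algorithms carry large polynomial factors, including a power of $M$, and we make no claim of practical speed. Second, we do not prove that $\kappa_d>0$, so Theorem 3(i) is a reduction and not a numerical lower bound. Third, the hard designs are artificial, and weakly dependent designs may be much easier. We also leave open continuous outcomes and a growing number of nuisance parameters.

## Supplementary Material

### S1. Proof of Proposition 1

Assume $a<1$ and $2^K\delta\le1$, since otherwise the claim is trivial. Let $\nu$ be the law of $Y$ given $A$, and put
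$$\Lambda=\log(1/a),\qquad t=\{(2+\log M)\Lambda/\delta\}^{1/2}.$$
For $I\subset[n]$, define
$$\rho_I(x)=\frac{\nu(x_I)}{\Pr(Y_I=x_I)}=\frac{\Pr(A\mid Y_I=x_I)}{a}.$$
For $J\subset[K]$, let $I_J=\{i:g_i\in J\}$. We first show that $\rho_{I_J}$ is rarely much larger than $a^{-|J|/K}$. This is a pointwise form of Shearer's entropy inequality (Chung et al., 1986).

*Splitting the information.* Let $x\sim\nu$ be independent of the labels, and set
$$\iota_i=\log\frac{\nu(x_i\mid x_1,\dots,x_{i-1})}{\Pr(Y_i=x_i)}.$$
Then $\sum_i\iota_i=\Lambda$ for every $x\in A$. For $0\le r\le M$,
$$r\log^2r\le(2+\log M)(r\log r-r+1). \tag{S.1}$$
Indeed, with $r=e^u$, it suffices to show that $u^2\le(2+u^+)(u-1+e^{-u})$. For $u\le0$, this follows from $e^{-u}\ge1-u+u^2/2$. For $u\ge0$, the difference of the two sides is $u-2+(2+u)e^{-u}$, which vanishes at zero and is increasing.

Given $x_1,\dots,x_{i-1}$, apply (S.1) to the ratio defining $\iota_i$ and average under the law of $Y_i$. This gives $E\iota_i^2\le(2+\log M)E\iota_i$. Hence $E\sum_i\iota_i^2\le(2+\log M)\Lambda$.

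Given $x$, the sum $\sum_{i\in I_J}\iota_i$ has mean $|J|\Lambda/K$ and variance at most $\sum_i\iota_i^2$. By Chebyshev's inequality,
$$\Pr\Big(\sum_{i\in I_J}\iota_i>|J|\Lambda/K+t\Big)\le\delta. \tag{S.2}$$
For any fixed $I$,
$$E\Big\{\rho_I(x)\exp\Big(-\sum_{i\in I}\iota_i\Big)\Big\}=\sum_{x\in A}\nu(x_I)\prod_{i\notin I}\nu(x_i\mid x_1,\dots,x_{i-1})\le1. \tag{S.3}$$
For the inequality, define the conditional laws arbitrarily on null histories and extend the sum to all $x$. Then sum out the coordinates outside $I$ in decreasing order.

Call $x\in A$ *good* if $\rho_{I_J}(x)\le\delta N^{|J|}$ for every nonempty $J$. Condition (3.1) gives $\delta N^{|J|}\ge\delta^{-1}e^ta^{-|J|/K}$. By (S.2), (S.3) and Markov's inequality, $x$ fails to be good with probability $\zeta\le2^{K+1}\delta$.

*Counting the hybrids.* We use a truncated second moment, as in Chatterjee and Diaconis (2018). Condition on the labels. Let $A'$ be the set of good points, and let $\hat a'$ be the fraction of hybrids in $A'$.

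Suppose $h$ and $h'$ agree exactly on $J$. Then $Y^{h'}$ equals $Y^h$ on $I_J$ and is an independent draw elsewhere. The two hybrids are independent if $J$ is empty. Otherwise,
$$\Pr(Y^h\in A',\,Y^{h'}\in A')\le E\{1_{A'}(Y)\,a\rho_{I_J}(Y)\}\le a^2\delta N^{|J|}.$$
There are at most $N^{2K-|J|}$ such pairs, so $\operatorname{var}(\hat a'/a\mid g)\le2^K\delta$.

Averaging over the labels, the nonnegative variables $(\hat a-\hat a')/a$ and $1-E(\hat a'/a\mid g)$ both have mean $\zeta$. Therefore
$$E|\hat a/a-1|\le2\zeta+(2^K\delta)^{1/2}\le5(2^K\delta)^{1/2}.\qquad\square$$

### S2. Proof of Theorem 1

Choose an attainable $(K,\tau)$ and $c'$ with $\tau/K<c'<c$. Constants may depend on these choices.

*Detecting a hybrid in $A$.* Let $F$ be one of the polynomials defining $A$. Assign each monomial to a $d$-set $J\subset[K]$ that contains the labels of its variables. Then
$$F(Y^h)=\sum_{|J|=d}f_J(h_J),$$
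where the $f_J$ are integer valued, $|f_J|\le W$, and their tables take $W^{O(1)}N^d$ steps to compute.

For each integer vector $(v_J)$ with $|v_J|\le W$ and $\sum_Jv_J=0$, form the hypergraph whose edges are the $h_J$ with $f_J(h_J)=v_J$. Some hybrid solves $F=0$ if and only if one of these $W^{O(1)}$ hypergraphs has a clique. Repeating each clique test $O(\log W)$ times, we decide whether $\hat a>0$ in $W^{O(1)}N^\tau$ steps, with error probability at most $1/20$.

Fix $\delta=2^{-K}/625$. If (3.1) holds, Proposition 1 gives $\Pr(\hat a=0)\le1/5$, so the answer is yes with probability at least $3/4$. If $N^Ka\le1/5$, the answer is no with probability at least $3/4$.

*A rough estimate.* Try $N=2^j$ for $j=0,1,\dots$. At stage $j$, take the majority of $O\{j+\log(1/\xi)\}$ independent answers. Stop when the majority is yes or $N^{-K}\le\theta_0$, and return $\theta=N^{-K}$.

With probability at least $1-\xi/3$, the majority is as just described at every stage covered by the two cases. The procedure then does not stop while $N^{-K}>5b$. It stops no later than the first $N$ satisfying (3.1) or $N^{-K}\le\theta_0$. Thus
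$$b/R(b)\le\theta\le5b,\qquad R(b)=C_1\exp\big[C_1\{\log M\,\log(1/b)\}^{1/2}\big], \tag{S.4}$$
for a constant $C_1\ge5$. The cost is $W^{O(1)}\log(1/\xi)\{R(b)/b\}^{c'}$. Put $R_0=2R(\theta/5)$, which is known to the algorithm. By (S.4), $a\le R_0\theta$.

*The tree walk.* Consider the binary tree of prefixes $v=(x_1,\dots,x_j)$, $0\le j\le n$. Set
$$w(v)=\Pr(v)\{\Pr(A\mid v)+\theta\}.$$
The weights of two children sum to that of their parent, and the root has weight $a+\theta$.

Fixing coordinates increases neither the degree nor the size of $A$. Hence the rough estimate, run with floor $\theta$, gives $\tilde w(v)\in[w(v)/R_0,\,R_0w(v)]$. At the leaves, take $\tilde w=w$ exactly. Suppose for now that all these estimates are fixed and within their bounds, and let $V=\sum_v\tilde w(v)$. Then
$$V\le R_0(n+1)(a+\theta)\le2R_0^2(n+1)\theta .$$

Run the Metropolis chain that proposes each neighbor in the tree with probability $1/6$ and has stationary law $\Pi=\tilde w/V$. It is lazy and reversible. The stationary flow from a vertex $u$ to its parent $u^-$ is at least $w(u)/(6R_0V)$. The subtree at a nonroot vertex $u$ has $\Pi$-mass at most $nR_0w(u)/V$. The Cauchy–Schwarz inequality along paths to the root gives
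$$\operatorname{var}_\Pi f\le\sum_v\Pi(v)\{f(v)-f(\mathrm{root})\}^2\le\frac{n^2R_0}{V}\sum_{u\ne\mathrm{root}}w(u)\{f(u)-f(u^-)\}^2 .$$
So the spectral gap is at least $1/(6R_0^2n^2)$. Also, $\Pi(\mathrm{root})\ge1/\{R_0^2(n+1)\}$.

Let $\Delta=\epsilon/\{40R_0^3(n+1)\}$. By the standard spectral bound, a walk of length $O\{R_0^2n^2\log(1/\Delta)\}$ from the root ends within total variation $\Delta/2$ of $\Pi$.

*The final estimate.* On the leaves, define $f_1=1_A/(1+\theta)$ and $f_2=\theta/(1_A+\theta)$. Set both to zero elsewhere. They take values in $[0,1]$, and their $\Pi$-means satisfy
$$\mu_1=\frac aV\le R_0\mu_2,\qquad \mu_2=\frac\theta V\ge\frac1{2R_0^2(n+1)}.$$
By Hoeffding's inequality, $O\{\Delta^{-2}\log(1/\xi)\}$ independent walks estimate both means within $\Delta$, except with probability $\xi/3$. In that case,
$$\Big|\theta\frac{\hat\mu_1}{\hat\mu_2}-a\Big|\le\frac{\theta\Delta(1+R_0)}{\mu_2-\Delta}\le\frac{\epsilon\theta}5\le\epsilon b .$$

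In the actual algorithm, each $\tilde w(v)$ is computed with fresh randomness when first needed and is then stored. Set its failure probability to $\xi/3$ divided by the maximum number of requests. Except with probability $\xi/3$, the algorithm agrees with an ideal version in which every failed estimate is replaced by $w(v)$. The preceding analysis applies to that version, conditionally on all its weights.

The total cost is $[WR_0\log\{1/(\epsilon\xi)\}]^{O(1)}\epsilon^{-2}b^{-c'}$. Finally, (S.4) and the inequality $\sqrt{uv}\le\eta u+v/\eta$ show that $R_0\le W^{O(1)}b^{-\eta'}$ for every fixed $\eta'>0$. A small enough $\eta'$ proves the theorem.

For Remark 3, take $\theta_0=0$. The leaves in $A$ have $\Pi$-mass at least $\mu_2/5$, and $\Pi$ conditioned on them is the law of $Y$ given $A$. Run $O\{R_0^2n\log(1/\epsilon)\}$ walks and return the first endpoint in $A$, with $\xi$ a small multiple of $\epsilon$. $\square$

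### S3. Proof of Theorem 2

For thresholds $t_\gamma\in[0,\infty]$, let
$$A=\bigcup_{\gamma\in\Gamma\setminus\{\infty\}}\{|L(\gamma,Y)|\ge t_\gamma\},\qquad B=\{L(\infty,Y)\ge t_\infty\},$$
with $B$ empty if $\infty\notin\Gamma$. We estimate $\Pr(A\cup B)=\Pr(A)+\Pr(B\setminus A)$ one term at a time.

*The finite powers.* On $\{\mathbb Z^\intercal x=s\}$, the statistic $L(\gamma,x)$ is an integer polynomial $F_{\gamma,s}(x)$ of degree at most $d$ and weight $S^{O(1)}$. If the integer $H$ exceeds $\max_x|F_{\gamma,s}(x)-v|$, then $\{\mathbb Z^\intercal x=s,\ L(\gamma,x)=v\}$ is the zero set of
$$F_{\gamma,s}(x)-v+H\|\mathbb Z^\intercal x-s\|^2 .$$
There are $S^{O(1)}$ triples $(\gamma,s,v)$ to consider. So $A$ has degree $d$ and size $S^{O(1)}$, and Theorem 1 applies.

If $\Gamma\subset\{1,\infty\}$, then $A$ depends only on $\mathbb Z^\intercal Y$ and $\sum_{i,j}X_{ij}Y_i$. Their partial sums over $i$ take $S^{O(1)}$ values, so convolution gives $\Pr(A)$ exactly.

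*The supremum.* Write $B=\bigcup_jB_j$ with $B_j=\{U_j^2/\sigma_j\ge t_\infty\}$. The same convolution gives $\Pr(B_j)$ and, run backwards, exact draws conditional on $B_j$.

Suppose $\Sigma=\sum_j\Pr(B_j)>0$, since otherwise there is nothing to estimate. Draw $j$ with probability $\Pr(B_j)/\Sigma$, and then draw $Y$ given $B_j$. The variable
$$\Sigma\,1(Y\notin A)\big/\#\{k:Y\in B_k\}$$
has mean $\Pr(B\setminus A)$ and is at most $p\Pr(B)$. Hence $O\{p^2\epsilon^{-2}\log(1/\xi)\}$ draws give error at most $\epsilon\Pr(B)$.

Together, these steps estimate $\Pr(A\cup B)$ within $\epsilon'\max\{\Pr(A\cup B),\theta_0\}$, where $\epsilon'=\epsilon/10$. The dependence of the cost on probabilities is at most $\theta_0^{-c}$. For a single power with $\theta_0=0$, it is at most $Q_\gamma(t_\gamma)^{-c}$.

*Combining the powers.* First estimate each $P_\gamma$ with floor zero. The minimum $\hat T$ of these estimates, truncated at one, satisfies $|\hat T/T-1|\le\epsilon'$.

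The values of $|L(\gamma,\cdot)|$ lie in an explicit list of $S^{O(1)}$ numbers. Estimate $Q_\gamma$ at each of them, with floor $\hat T$. Let $t_\gamma$ be the smallest one whose estimate is at most $(1+4\epsilon')\hat T$, or $\infty$ if there is none.

Every listed $t$ with $Q_\gamma(t)\le T$ passes this check, because its estimate is at most $(1+2\epsilon')T$. Every $t$ that passes satisfies
$$Q_\gamma(t)\le\frac{(1+4\epsilon')(1+\epsilon')}{1-\epsilon'}\,T\le(1+\epsilon)T .$$
Consequently,
$$\{T(Y)\le T\}\subset A\cup B\subset\{T(Y)\le(1+\epsilon)T\}.$$
Since $\Pr(A\cup B)\ge T$, a last call with floor $\hat T$ returns an $\epsilon$-accurate value.

Divide $\xi$ among the $S^{O(1)}$ calls. Each call costs at most $(T/2)^{-c}$ times the remaining factors, and $T\ge P_\Gamma/|\Gamma|$ by (2.1). $\square$

### S4. Proof of Proposition 2

Name the outcomes of the subjects
$$x_1,\dots,x_\ell,\quad z,\quad u,\quad e_1,\dots,e_d,\quad o_1,\dots,o_d .$$
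The observed vector $y$ has $x=x^0$, $z=u=1$, all $e_r=1$ and all $o_r=0$. Let $E$ be the event that all $e_r=1$ and all $o_r=0$. Let $\bar E$ be its image under $Y\mapsto1-Y$.

Since columns sum to zero, the fitted intercept cancels from the scores. Dropping the factor $M$, we identify a column with the linear form $\sum_iX_{ij}Y_i$.

Each of our columns is a sum of at most $d$ terms. The $r$th term is $v-o_r$, $e_r-v$ or $e_r-o_r$, where the variables $v\in\{x_1,\dots,x_\ell,z,u\}$ in one column are distinct. Such a column has entries in $\{-1,0,1\}$, sums to zero, and has absolute value at most $d$. On $E$, its terms equal $v$, $1-v$ or $1$. We describe columns by their values on $E$, which are nonnegative. There are three kinds.

*Columns that encode $G$.* Let $\operatorname{dist}(x,x^0)$ be the Hamming distance, an affine function of $x$. Set
$$F(x,z)=G(x)-z\{G(x^0)+(2W+1)\operatorname{dist}(x,x^0)\}.$$
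Then $F(x^0,1)=0$. Moreover, $F\ge0$ exactly when either $z=0$ and $G(x)\ge0$, or $z=1$ and $x=x^0$. The degree of $F$ is at most $d$, and its weight is $O(\ell W)$.

Fix $d$ variables $v_1,\dots,v_d$, and consider the $2^d$ functions $(\lambda_1+\dots+\lambda_d)^d$ with $\lambda_r\in\{v_r,1-v_r\}$. In the coordinates $s_r=2v_r-1$, these are the functions $\psi(\chi_1s_1,\dots,\chi_ds_d)$ for $\chi\in\{-1,1\}^d$, where
$$\psi(s)=2^{-d}(d+s_1+\dots+s_d)^d=\sum_{J\subset[d]}\psi_J\prod_{r\in J}s_r .$$
Expanding the power shows that every $\psi_J$ is a positive rational. Also,
$$\sum_\chi\Big(\prod_{r\in J}\chi_r\Big)\psi(\chi_1s_1,\dots,\chi_ds_d)=2^d\psi_J\prod_{r\in J}s_r .$$
Thus the $2^d$ functions span all rational-valued functions of $v_1,\dots,v_d$, and their sum is constant.

Clear denominators and add multiples of this sum. We obtain an integer $k_d>0$ such that $\pm k_d$ times any monomial in $v_1,\dots,v_d$ is, up to an additive constant, a nonnegative integer combination of these functions. Applying this to each monomial of $F$ gives $p_1=O(\ell W)$ columns whose $d$th powers sum on $E$ to $k_dF+\text{constant}$.

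*Columns that neutralize the smaller powers.* Take one column $1+u$ and $2^d-1$ columns $1-u$. Their $\gamma$th powers sum to $2^\gamma$ if $u=1$, and to $2^d$ if $u=0$. Include $p_1d^d$ copies of this collection. On $E$, they add a constant to $L(d,\cdot)$.

For $\gamma<d$, changing $u$ from one to zero adds at least $p_1d^d$. The columns of the first kind cannot offset this gain.

*Columns that enforce $E$.* Let $p_2$ be the number of columns so far. Add $p_3=p_2d^d+1$ copies of $\sum_r(e_r-o_r)$, which is constant on $E$. Outside $E\cup\bar E$,
$$|L(d,Y)|\le p_3(d-1)^d+p_2d^d<p_3d^d\le L(d,y).$$

On $E$, we have $L(d,Y)\ge0$ and $L(d,Y)-L(d,y)=k_dF(x,z)$. The map $Y\mapsto1-Y$ negates every score. Hence the SPU($d$) tail event is the disjoint union of $E\cap\{F\ge0\}$ and its image. These have probabilities $\phi(\mu)$ and $\phi(1-\mu)$.

For $\gamma<d$, the tail event contains $E\cap\{u=0\}$, so $P_\gamma\ge\mu^{2d+1}$. For $\gamma=\infty$, it contains the event that $Y$ agrees with $y$ on the support of a maximizing column. That support has at most $2d$ subjects, so $P_\infty\ge\mu^{2d}$. $\square$

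### S5. Proof of Theorem 3

By (2.1), the data sets of Proposition 2 satisfy
$$\min(P_d,\mu^{2d+1})\le P_\Gamma\le|\Gamma|P_d. \tag{S.5}$$

(i) Fix $K>d$. Take a hypergraph with parts $V_1,\dots,V_K$ of size $N$, and give each vertex $v$ a variable $x_v$. Put
$$G(x)=-\sum_{k=1}^K\Big(\sum_{v\in V_k}x_v-1\Big)^2-\sum_{f}\prod_{v\in f}x_v,$$
where $f$ runs over the non-edges consisting of $d$ vertices from distinct parts. Then $G(x)\ge0$ exactly when $x$ is the indicator of a clique. Let $x^0$ select one vertex from each part, and apply Proposition 2 without extra subjects.

In what follows, implied multiplicative constants may depend on $K$. We have $S=O(N^{d+3})$, $\mu\asymp1/N$ and $(1-\mu)^n\asymp1$. If there are $n_G$ cliques, then
$$\phi(\mu)\asymp N^{-K-d}(n_G+1/N),\qquad \phi(1-\mu)\le(N^K+1)\mu^{KN-K}.$$
The second term is negligible. Since $K+d\ge2d+1$, (S.5) shows that $P_\Gamma\asymp N^{-K-d-1}$ if there is no clique. Otherwise, $P_\Gamma$ is at least of order $N^{-K-d}$.

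Run the assumed algorithm, stop it at its time bound, and compare its output with $N^{-K-d-1/2}$. For large $N$, this decides the clique problem in $O(N^{c(K+d+1)+C_2})$ steps, where $C_2\ge d$ does not depend on $K$. Therefore
$$\kappa_d\le\{c(K+d+1)+C_2\}/K.$$
Letting $K\to\infty$ proves (i).

(ii) Deciding whether a graph has a cut with at least $t$ edges is NP-complete (Garey et al., 1976). Let
$$G(x)=\sum_{\{i,j\}\text{ an edge}}(x_i-x_j)^2-t,$$
and append $r\ge d$ variables on which $G$ does not depend, where $2^r>D^2|\Gamma|$. Apply Proposition 2 with $x^0=0$, and add zero rows so that $\mu=1/2$. Then
$$P_d=2^{-2d-\ell}(n_G+1),\qquad n_G=\#\{x:G(x)\ge0\}.$$
If no such cut exists, (S.5) gives $P_\Gamma\le|\Gamma|2^{-2d-\ell}$. Otherwise $n_G\ge2^r$, and since $\ell>r$, (S.5) gives $P_\Gamma\ge2^{r-2d-\ell}$. An approximation within a factor $D$ separates the two cases in polynomial time. $\square$

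## References

Alman, J., R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou (2025). More asymmetry yields faster matrix multiplication. In *Proceedings of SODA 2025*.

Alman, J., B. Li, N. Pant, K. Pratt, and R. Williams (2026). Finding hypercliques faster than brute force. *arXiv:2611.05082*.

Besag, J. and P. Clifford (1991). Sequential Monte Carlo p-values. *Biometrika 78*, 301–304.

Cardinal, J., J. Nummenpalo, and E. Welzl (2017). Solving and sampling with many solutions: Satisfiability and other hard problems. *arXiv:1708.01122*.

Chan, T. M., R. Itakura, Z. Ma, and Y. Yu (2026). The 3-uniform hyperclique hypothesis is false. *arXiv:2611.06813*.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *The Annals of Applied Probability 28*, 1099–1135.

Chung, F. R. K., R. L. Graham, P. Frankl, and J. B. Shearer (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A 43*, 23–37.

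De, A., I. Diakonikolas, and R. A. Servedio (2013). Deterministic approximate counting for degree-2 polynomial threshold functions. *arXiv preprint*.

Deng, Y., Y. He, G. Xu, and W. Pan (2022). Speeding up Monte Carlo simulations for the adaptive sum of powered score test with importance sampling. *Biometrics 78*, 261–273.

Domingo-Enrich, C., R. Dwivedi, and L. Mackey (2025). Cheap permutation testing. *arXiv:2502.07672*.

Fischer, N. (2026). The hyperclique hypothesis is false. *arXiv:2611.03880*.

Garey, M. R., D. S. Johnson, and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science 1*, 237–267.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics 37*, 185–194.

Itai, A. and M. Rodeh (1978). Finding a minimum circuit in a graph. *SIAM Journal on Computing 7*, 413–423.

Karp, R. M., M. Luby, and N. Madras (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms 10*, 429–448.

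Kuntz, J., F. R. Crucinio, and A. M. Johansen (2022). Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing 32*, 12.

Lincoln, A., V. Vassilevska Williams, and R. Williams (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA 2018*.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Pagano, M. and D. Tritchler (1983). On obtaining permutation distributions in polynomial time. *Journal of the American Statistical Association 78*, 435–440.

Pan, W., J. Kim, Y. Zhang, X. Shen, and P. Wei (2014). A powerful and adaptive association test for rare variants. *Genetics 197*, 1081–1095.

Sinclair, A. and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation 82*, 93–133.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science 348*, 357–365.

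Wu, C., G. Xu, and W. Pan (2019). An adaptive test on high-dimensional parameters in generalized linear models. *Statistica Sinica 29*, 2163–2186.
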